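# A short proof for the separation of two convex polyhedral sets with parameters in one column

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík determined the parameters $\delta,\mu$ for which the polyhedra $Ax+\delta x_n\le b$ and $Cx+\mu x_n\le d$ are full-dimensional and can be separated by a hyperplane, assuming that $(A\ b)$ and $(C\ d)$ have no zero row. We give a short self-contained proof of his result under the same assumption. Division by $|x_n|$ moves the parameters to the right-hand side, where one classical solvability criterion applies. We prove that criterion by computing a rank. The same argument gives his descriptions of the parameters for which one polyhedron is full-dimensional or nonempty.

**Keywords:** *separating hyperplane, column parameters, convex polyhedra, solution set, theorem of the alternative.*

## 1 Introduction

We use the notion of separability from [6], which allows the two sets to touch.

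**Definition 1.** Two subsets of $\mathbb R^n$ are *strongly separable* if each has dimension $n$ and, for some $r\ne0$ and $s\in\mathbb R$, one lies in $\{z\mid r^Tz\le s\}$ and the other in $\{z\mid r^Tz\ge s\}$.

Fix $A\in\mathbb R^{m\times(n-1)}$, $C\in\mathbb R^{l\times(n-1)}$, $b\in\mathbb R^m$ and $d\in\mathbb R^l$ such that neither $(A\ b)$ nor $(C\ d)$ has a zero row. For parameters $\delta\in\mathbb R^m$ and $\mu\in\mathbb R^l$, put

$$M_1(\delta)\equiv\{(x,x_n)\in\mathbb R^n\mid Ax+\delta x_n\le b\},$$

$$M_2(\mu)\equiv\{(x,x_n)\in\mathbb R^n\mid Cx+\mu x_n\le d\}.$$

Hladík [6] described all $(\delta,\mu)$ for which these sets are strongly separable. The journal version of his report is [7], and our numbering of his results follows [6]. He first finds the parameters for which $M_1(\delta)$ is full-dimensional (his Theorem 5) or nonempty (Theorem 6). Each of the two proofs uses linear programming duality, the generation of a cone by its extremal directions, an infinitesimal perturbation, and an argument that a linear form has constant sign. The final description (Assertion 2) also needs a separability criterion from earlier papers and Grygarová's theorem [5] on the hyperplanes that meet a polytope.

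We obtain all three results from one observation. On either side of the hyperplane $x_n=0$, division by $|x_n|$ turns the parametric column into a right-hand side. The two opposite cones in each of Hladík's formulas correspond to the two signs of $x_n$, and their inequalities can be read off from a theorem of the alternative. The substitution is the one familiar from fractional programming [2]. Section 2 proves the classical facts we need, using only elementary linear algebra, and Section 3 derives Hladík's results.

Inequalities between vectors are meant componentwise. We write $G_{i,\cdot}$ for the $i$-th row of a matrix $G$, $h_T$ for the entries of $h$ indexed by $T$, and $\mathbf 1$ for the vector of ones. An *extremal direction* of a convex cone $\mathcal K$ in the nonnegative orthant is a nonzero $h\in\mathcal K$ such that $h=y+y'$ with $y,y'\in\mathcal K$ forces $y$ and $y'$ to be multiples of $h$. A condition imposed on all members of an empty family is true.

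## 2 Some known results

Theorem 1 is Motzkin's transposition theorem [8] with an extremal certificate; see also Carver [1] for strict systems and Rockafellar [10]. The link between extremal certificates and minimal unsolvable subsystems appears in [4]. Such subsystems are used to prove Farkas' lemma in [3] (see [11, Section 10]). The rank bound below is Radon's argument for Helly's theorem [9].

**Theorem 1.** *Let $G\in\mathbb R^{p\times q}$, $c\in\mathbb R^p$ and $T\subseteq\{1,\dots,p\}$. The system*

$$G_{i,\cdot}z<c_i\quad(i\in T),\qquad G_{i,\cdot}z\le c_i\quad(i\notin T)\tag{1}$$

*is solvable if and only if every extremal direction $h$ of $\mathcal K\equiv\{y\ge0\mid G^Ty=0\}$ satisfies $h^Tc\ge0$, with strict inequality when $h_T\ne0$.*

*Proof.* If $z$ solves (1), the condition follows from $h^Tc=h^T(c-Gz)$.

Let (1) be unsolvable. An extremal direction for a subsystem, padded with zeros, is an extremal direction of $\mathcal K$, because its nonnegative summands also vanish in the padded entries. We may therefore assume that every proper subsystem is solvable. For each $j$, choose $z^j$ satisfying all inequalities other than the $j$-th.

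The points $Gz^1,\dots,Gz^p$ are affinely independent. Otherwise there are convex combinations $z=\sum_{j\in J}\alpha_jz^j$ and $z'=\sum_{j\in J'}\alpha_jz^j$ with $J\cap J'=\emptyset$ and $Gz=Gz'$. The $i$-th inequality holds at $z$ if $i\notin J$, and at $z'$ if $i\notin J'$. Since $Gz=Gz'$, the point $z$ solves (1), a contradiction.

Thus $\operatorname{rank}G\ge p-1$. The rank is not $p$, since $Gz=c-\mathbf 1$ has no solution. So the column space of $G$ is $h^\perp$ for some $h$, which we choose to have a positive entry. The vectors $c-Gz$ are then exactly the $w$ with $h^Tw=h^Tc$, and unsolvability means that

$$h^Tw\ne h^Tc\quad\text{whenever } w\ge0 \text{ and } w_T>0.\tag{2}$$

On the vectors $w>0$, the form $h^Tw$ takes all positive values, and it takes all real values if $h$ has a negative entry. Hence $h\ge0$ and $h^Tc\le0$. If $h_T=0$, then (2) with the indicator vector of $T$ as $w$ gives $h^Tc<0$. So $h$ violates the condition, and it is extremal because $\mathcal K$ is the ray spanned by $h$. □

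**Assertion 1.** *Suppose that each of the systems $Gz<c$ and $G'z<c'$ has a solution in $\mathbb R^n$. Then $X=\{z\mid Gz\le c\}$ and $Y=\{z\mid G'z\le c'\}$ are strongly separable if and only if the two strict systems have no common solution.*

*Proof.* Solutions of the strict systems are interior points. Hence $X$ and $Y$ have dimension $n$, and a common solution excludes a separating hyperplane.

If there is no common solution, Theorem 1 gives a nonzero $(u,v)\ge0$ with $G^Tu+G'^Tv=0$ and $u^Tc+v^Tc'\le0$. Put $r=G^Tu$. For all $z\in X$ and $z'\in Y$,

$$r^Tz\le u^Tc\le-v^Tc'\le r^Tz'.$$

When $z$ and $z'$ solve their strict systems, one of the outer inequalities is strict. So $r\ne0$, and the hyperplane $r^Tz=u^Tc$ separates $X$ and $Y$. □

## 3 Solution set

**Definition 2.** The *solution set* consists of the pairs $(\delta,\mu)$ for which $M_1(\delta)$ and $M_2(\mu)$ are strongly separable.

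Following [6], put

$$\mathcal P_1\equiv\{\delta\mid\dim M_1(\delta)=n\},\qquad\mathcal P_2\equiv\{\mu\mid\dim M_2(\mu)=n\}.$$

Let $\mathcal E$ be the set of extremal directions of the cone

$$\mathcal N_{A,b}\equiv\{y\in\mathbb R^m\mid A^Ty=0,\ b^Ty\le0,\ y\ge0\},$$

and define

$$\mathcal V_{A,b}\equiv\{\delta\mid h^T\delta>0\ \ \forall h\in\mathcal E\},$$

$$\mathcal V'_{A,b}\equiv\{\delta\mid h^T\delta\ge0\ \ \forall h\in\mathcal E,\text{ strictly when }b^Th<0\}.$$

The next lemma gives the geometric meaning of these two sets.

**Lemma 1.** *For any $A$, $b$ and $\delta$:*

*(i) the system $Ax+\delta x_n<b$ has a solution with $x_n<0$ if and only if $\delta\in\mathcal V_{A,b}$;*

*(ii) the system $Ax+\delta x_n\le b$ has a solution with $x_n<0$ if and only if $\delta\in\mathcal V'_{A,b}$.*

*For solutions with $x_n>0$, the same holds with $-\mathcal V_{A,b}$ and $-\mathcal V'_{A,b}$.*

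*Proof.* The substitution $z=x/|x_n|$, $t=1/|x_n|$ maps the half-space $x_n<0$ bijectively onto the half-space $t>0$. Divided by $|x_n|$, the system in (i) becomes

$$Az-bt<\delta,\qquad -t<0.$$

The system in (ii) becomes $Az-bt\le\delta$, $-t<0$. Both have the form (1), with $c=(\delta,0)$ and with the cone

$$\mathcal K=\{(y,-b^Ty)\mid y\in\mathcal N_{A,b}\}.\tag{3}$$

Its extremal directions are the vectors $(h,-b^Th)$ with $h\in\mathcal E$. Theorem 1 gives (i) with $T=\{1,\dots,m+1\}$, and (ii) with $T=\{m+1\}$. For $x_n>0$, change the signs of both $x_n$ and $\delta$. □

**Theorem 2** ([6, Theorem 5]). *For any $A$ and $b$, the system $Ax+\delta x_n<b$ is solvable if and only if $\delta\in\mathcal V_{A,b}\cup-\mathcal V_{A,b}$. If $(A\ b)$ has no zero row, then*

$$\mathcal P_1=\mathcal V_{A,b}\cup-\mathcal V_{A,b}.$$

*Proof.* The solutions form an open set, so if there is one, there is one with $x_n\ne0$. Lemma 1(i) now gives the first claim.

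The convex set $M_1(\delta)$ has dimension $n$ exactly when it has an interior point, and its interior points are precisely the solutions of the strict system. Indeed, an inequality with nonzero left-hand side is strict at interior points, and any other inequality reads $0\le b_i$ with $b_i\ne0$. □

**Theorem 3** ([6, Theorem 6]). *If $b^Th=0$ for all $h\in\mathcal E$, then $M_1(\delta)\ne\emptyset$ for every $\delta$. Otherwise, $M_1(\delta)\ne\emptyset$ if and only if $\delta\in\mathcal V'_{A,b}\cup-\mathcal V'_{A,b}$.*

*Proof.* In the first case $0\in\mathcal V'_{A,b}$. By Lemma 1(ii), some $x$ satisfies $Ax\le b$, and $(x,0)$ lies in every $M_1(\delta)$. In the second case some $h\in\mathcal E$ has $h^TA=0$ and $h^Tb<0$, so $Ax\le b$ is unsolvable. Then $M_1(\delta)$ has no point with $x_n=0$, and Lemma 1(ii) applies. □

To state the main theorem in the form given in [6], consider the polytope

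$$\mathcal Q_r^*\equiv\{(u,v,v_{l+1})\ge0\mid A^Tu+C^Tv=0,\ \ b^Tu+d^Tv+v_{l+1}=0,\ \ \mathbf 1^Tu+\mathbf 1^Tv=1\}$$

and the set

$$\mathcal U_1\equiv\{(\delta,\mu)\mid\delta^Tu+\mu^Tv>0\text{ for every vertex }(u,v,v_{l+1})\text{ of }\mathcal Q_r^*\}.$$

**Theorem 4** ([6, Assertions 2 and 4]). *If $(A\ b)$ and $(C\ d)$ have no zero row, then the solution set equals*

$$(\mathcal P_1\times\mathcal P_2)\setminus(\mathcal U_1\cup-\mathcal U_1),$$

*where $\mathcal P_1=\mathcal V_{A,b}\cup-\mathcal V_{A,b}$ and $\mathcal P_2=\mathcal V_{C,d}\cup-\mathcal V_{C,d}$. Moreover, $\mathcal U_1\cup-\mathcal U_1\subseteq\mathcal P_1\times\mathcal P_2$.*

*Proof.* Consider the two strict systems

$$Ax+\delta x_n<b,\qquad Cx+\mu x_n<d.\tag{4}$$

By Theorem 2, the sets $\mathcal P_1$ and $\mathcal P_2$ have the stated form, and they consist of the parameters for which the first and the second system, respectively, is solvable.

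Now regard (4) as one system, with data $\hat A=\binom AC$ and $\hat b=\binom bd$. The polytope $\mathcal Q_r^*$ is the section of the cone (3) for these data by the hyperplane $\mathbf 1^Tu+\mathbf 1^Tv=1$. Every ray of the cone meets this hyperplane exactly once, so the vertices of $\mathcal Q_r^*$ are the normalized extremal directions. Thus $\mathcal U_1=\mathcal V_{\hat A,\hat b}$.

By Theorem 2 again, the systems (4) have a common solution if and only if $(\delta,\mu)\in\mathcal U_1\cup-\mathcal U_1$. This proves the inclusion, and Assertion 1 gives the formula for the solution set. □

**Example 1** (data from [6, Example 2]). Let $A=(1,-1)^T$, $b=(0,-1)^T$, $C=(-1)$ and $d=(-2)$. The cone $\mathcal N_{A,b}$ is the ray through $(1,1)$. In agreement with Lemma 1, the set $M_1(\delta)$ lies below the axis $x_2=0$ when $\delta_1+\delta_2>0$, and above it when $\delta_1+\delta_2<0$. Since $\mathcal N_{C,d}=\{0\}$, we have $\mathcal P_2=\mathbb R$. The cone $\mathcal N_{\hat A,\hat b}$ has the extremal directions $(1,1,0)$ and $(1,0,1)$. By Theorem 4, the solution set is

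$$\{\delta_1+\delta_2>0,\ \delta_1+\mu\le0\}\ \cup\ \{\delta_1+\delta_2<0,\ \delta_1+\mu\ge0\}.$$

## 4 Conclusion

The description of the solution set is one solvability criterion applied three times: to each of the two polyhedra and to their intersection. The criterion follows from dividing by $|x_n|$, and the same division settles nonemptiness. The further topics of [6], such as stability sets and permanent separating hyperplanes, were not treated here.
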